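# Fluids Between the Nodes: Darcy's Law and the Sharp Stability of Divergence-Free Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly divergence-free kernel interpolation can amplify errors in its data. Scalar Sobolev kernels have bounded Lebesgue constants on periodic quasi-uniform nodes. We prove that their divergence-free counterparts never do. The nodes act as a porous medium, and the interpolant converges along subsequences to a Darcy flow whose permeability is set by the nodes. In 2D and 3D, with node spacing $h$, the Lebesgue constant is $O(h^{-1+\beta})$ for some $\beta>0$, and the exponent $1$ is optimal. For a kernel of Sobolev order $m$ and a grid refined by a factor $\ell$ in a checkerboard pattern, the growth is polynomial for every $\ell>1$. It equals $h^{-1+\alpha+o(1)}$, with $\alpha=\frac4\pi\arctan(\ell^{-m})$, whenever $\alpha<1/2$. For the $C^4$ Matérn kernel and 2:1 refinement, this is about $h^{-0.78}$ in 2D and $h^{-0.84}$ in 3D. The same factor is lost in the uniform convergence rate for exactly incompressible targets. Finally, every linear method with divergence-free output loses at least a factor $\log(1/h)$, and we construct an interpolant that loses no more on any quasi-uniform node set.

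**Keywords:** kernel methods, incompressible flow, Lebesgue constants, homogenization, operator learning

## 1. Introduction

Incompressible velocity fields are reconstructed from point values in flow solvers (Wendland, 2009), data compression (Pluzhnik et al., 2026), and operator learning (Sharma et al., 2026). The standard meshless tool is the matrix-valued kernel of Narcowich and Ward (1994) and its interpolant,
$$\Phi=(-\Delta I+\nabla\nabla^T)\phi,\qquad I_Xy=\sum_{x\in X}\Phi(\cdot-x)b_x,\qquad (I_Xy)|_X=y, \tag{1}$$
where $\phi$ is a scalar kernel and $X$ is the node set. Every such field is analytically divergence-free. The property-preserving kernel method (PPKM) of Sharma et al. (2026) produces all of its predictions in this form. Its reliability between the nodes is therefore governed by the norm of $I_X$ from $\ell^\infty$ to $L^\infty$, the Lebesgue constant.

Earlier work on this question falls into three groups.

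1. For scalar kernels, De Marchi and Schaback (2010) bounded the Lebesgue constant by $O(h^{-d/2})$ in dimension $d$. Hangelbroek et al. (2010) showed that it is in fact bounded for integer-order Sobolev kernels on closed manifolds, because the Lagrange functions decay exponentially. The same screening effect underlies fast kernel solvers (Schäfer et al., 2021).
2. For divergence-free kernels, there are Sobolev error estimates (Fuselier, 2008b), eigenvalue bounds (Fuselier, 2008a), and recent inverse and superconvergence theorems (Sun et al., 2026a,b). This theory is based on $L^2$, and passing from it to the maximum norm costs a factor $h^{-d/2}$.
3. Mitrano and Platte (2015) studied divergence-free Lebesgue constants numerically.

To our knowledge, it has remained open whether the scalar stability theory survives the incompressibility constraint, and what replaces it if not.

In this work, we answer both questions. The constraint introduces a pressure, and we derive an exact elliptic equation for it. The coefficient is the posterior covariance of a scalar Gaussian process conditioned on the nodes, and it behaves like a permeability. A change in node spacing is thus a jump in permeability. The corner singularities of porous-medium flow then appear in the interpolant, even though the domain has no boundary.

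Several ideas come from elsewhere. Darcy's law for Stokes flow past small obstacles was proved by Tartar (1980). We adapt the compactness method of Murat and Tartar (1997) and the regularity arguments of Avellaneda and Lin (1987) and Simon (1997). The checkerboard singularity and its exponent are due to Piccinini and Spagnolo (1972) and Kellogg (1974). Our logarithmic lower bound is an analogue of Faber's theorem and starts from the classical device of averaging over translations.

Section 2 derives and analyzes the pressure equation. Section 3 proves the stability theorems and convergence rates. Section 4 applies them to the PPKM, and Section 5 discusses implications and limitations.

## 2. Divergence-Free Interpolation as a Porous-Medium Flow

### 2.1 Overview of the setting

Let $d\in\{2,3\}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, identified with the cube $[-\frac12,\frac12)^d$. Frequencies $\xi$ lie in $2\pi\mathbb Z^d$. We fix a real, even kernel $\phi$ with
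$$\hat\phi(\xi)>0,\qquad \hat\phi(\xi)=c_0|\xi|^{-2m-2}\bigl(1+O(|\xi|^{-1})\bigr)\qquad(\xi\ne0), \tag{2}$$
where $m>d/2$ is real. We may take $c_0=1$. Periodized Matérn kernels satisfy (2), and so do the periodic kernels of the PPKM (Section 4).

The native space $\mathcal H$ of $\Phi$ consists of the mean-zero divergence-free fields in $H^m$. Its squared norm is $\sum_\xi\omega(\xi)|\hat u(\xi)|^2$, where $\omega=1/(|\xi|^2\hat\phi)$ and $\omega(0)=0$. The interpolant $I_Xy$ is the unique element of $\mathcal H$ that equals $y$ on $X$ and is orthogonal to all elements of $\mathcal H$ vanishing on $X$. We write $I_Xf$ for $I_X(f|_X)$.

For $\rho\ge1$, an **$(h,\rho)$-set** is a set $X$ whose points are at least $h$ apart and whose fill distance is at most $\rho h$. We measure data by $\|y\|_p=(h^d\sum_x|y_x|^p)^{1/p}$ and let $\Lambda_p(X)$ be the norm of $I_X:\ell^p\to L^p$. For any linear map $T$ from data on $X$ to continuous fields, $\Lambda(T)$ is its $\ell^\infty\to L^\infty$ norm. For an integer $s\ge1$, its worst-case error is
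$$\mathcal E_s(T)=\sup\Bigl\{\|f-Tf\|_\infty:\ \nabla\cdot f=0,\ \textstyle\int f=0,\ \|f\|_{C^s}\le1\Bigr\}.$$

Call the planes $x_1=0$, $x_2=0$ and the faces of the cube the *interfaces*. For $\ell>1$, an **$\ell$-checkerboard** is an $(h,\rho)$-set that, at distance more than $\rho h$ from the interfaces, coincides with $\ell h\mathbb Z^d$ where $x_1x_2>0$ and with $h\mathbb Z^d$ where $x_1x_2<0$. Keeping those lattice points at distance at least $h$ from the interfaces gives an example with $\rho=4\ell$. We set
$$\alpha=\frac4\pi\arctan(\ell^{-m})\in(0,1). \tag{3}$$

Throughout, $h$ is sufficiently small. Constants in $\lesssim$ may depend on $\phi$, $\rho$, $\ell$ and fixed exponents, but not on $h$ or $X$.

### 2.2 Our contribution

1. The weak limits of $I_Xf$ obey Darcy's law, with a permeability proportional to the $2m$-th power of the local lattice spacing (Theorem 1).
2. For $2\le p\le\infty$, the worst-case growth exponent of $\Lambda_p$ over quasi-uniform nodes is exactly $1-2/p$ (Theorem 2 and Corollary 1).
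3. On checkerboards, $\Lambda_\infty$ grows polynomially, with the exact exponent $1-\alpha$ when $\alpha<1/2$ (Theorem 3). The lower bounds also hold for the nonperiodic Matérn kernel (Corollary 2).
4. The best possible error of a linear divergence-free method has order $h^s\log(1/h)$ (Theorem 4).

### 2.3 Notation and basic estimates

Let $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$ and $D=-i\nabla$. Define the Fourier multipliers
$$J=\langle hD\rangle^m,\qquad L=h^{2m}\omega(D),\qquad L_0=|hD|^{2m},$$
and the norm $\|v\|_J=\|Jv\|_2$. Unmarked operator norms are taken on $L^2$. By (2),
$$|h^{2m}\omega(\xi)-|h\xi|^{2m}|\lesssim h|h\xi|^{2m-1},\qquad\text{so}\qquad\|J^{-1}(L-L_0)J^{-1}\|\lesssim h. \tag{4}$$

Let $\mathcal G\subset L^2$ be the space of curl-free fields, that is, gradients plus constants. The orthogonal projection $Q$ onto $\mathcal G$ has symbol $Q(\xi)=\xi\xi^T/|\xi|^2$, with $Q(0)=I$. Put $P=I-Q$. Then $\mathcal H=\{u\in H^m:Qu=0\}$. Let $V$ be the space of all fields in $H^m$ that vanish on $X$.

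We fix a radial cutoff $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and write $f_h=\chi(hD)f$. For $0<\gamma<1$ we use the Morrey norms
$$\|g\|_{\gamma,t}=\sup_{x\in\mathbb T^d,\ r\ge t}r^{-\gamma}\|g\|_{L^2(B(x,r))}.$$
They satisfy $\|g\|_2\le\|g\|_{\gamma,h}\lesssim\min(\|g\|_\infty,\,h^{-\gamma}\|g\|_2)$.

**Point values.** Let $v^*(x)$ be the supremum of $|v|$ over $B(x,Ch)$, for a fixed $C$. The Bessel kernel of order $m>d/2$ is square integrable against $e^{|z|}$. Cauchy–Schwarz therefore gives $v^*(x)^2\lesssim h^{-d}\int_{\mathbb R^d}e^{-|x-z|/h}|Jv(z)|^2dz$. Hence
$$\|v^*\|_2+\|v|_X\|_2\lesssim\|v\|_J,\qquad \|v\|_\infty\lesssim h^{\gamma-d/2}\|Jv\|_{\gamma,h}. \tag{5}$$

**Divergence-free bumps.** Let $\Psi=(-\Delta I+\nabla\nabla^T)\psi$ with $\psi(x)=-\chi(2x)|x|^2/(2d-2)$. Its columns are divergence-free and $\Psi(0)=I$. Thus $Ey=\sum_{x\in X}\Psi((\cdot-x)/h)y_x$ lies in $\mathcal H$ and interpolates $y$. The supports are disjoint, and $J$ is an integer power of $1-h^2\Delta$ followed by convolution with a probability density. Therefore
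$$\|JEy\|_p\lesssim\|y\|_p\quad(1\le p\le\infty),\qquad\|Ey\|_{C^s}\lesssim h^{-s}\|y\|_\infty. \tag{6}$$
Testing a linear method $T$ on the fields $Ey$ gives
$$\mathcal E_s(T)\ge c\,h^s(\Lambda(T)-C). \tag{7}$$

**Local polynomial reproduction.** For any integer $k\ge m$, moving least squares gives an operator $Sy=\sum_x u_xy_x$ that locally reproduces polynomials of degree less than $k$. Here $|u_x|\lesssim1$ and $\operatorname{supp}u_x\subset B(x,Ch)$ (Wendland, 2005, Chapters 3–4). Then $|v-Sv|\lesssim h^k(\nabla^kv_h)^*+(v-v_h)^*$, so (5) gives $\|v-Sv\|_2\lesssim h^m|v|_{H^m}$. Since $S$ vanishes on $V$, we recover the usual zeros lemma:
$$\langle Lv,v\rangle\asymp\|v\|_J^2\qquad(v\in V). \tag{8}$$

### 2.4 An exact pressure equation

By (8), we can define $G:H^{-m}\to V$ by $\langle LGb,v\rangle=\langle b,v\rangle$ for all $v\in V$. Componentwise, $G$ is the covariance of the Gaussian process with precision $L$, conditioned to vanish on $X$. Set
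$$\mathcal A=JGJ,\qquad M=J^{-1}LJ^{-1}.$$
For an operator $T$, write $T_\eta=e^{-i\eta\cdot x}Te^{i\eta\cdot x}$. We call $T$ **quasi-local** if $\|T\|\lesssim1$ and $\|T_\eta-T\|\lesssim h|\eta|$ for all $\eta\in2\pi\mathbb Z^d$.

**Lemma 1 (Pressure equation).** *The operators $\mathcal A$ and $M$ are quasi-local. Moreover, $\mathcal A$ is symmetric and nonnegative, and $\langle\mathcal Ag,g\rangle\gtrsim\|g\|_2^2$ on $\mathcal G$. For any field $f\in H^m$, put $F=(I-\mathcal AM)Jf$. Then*
$$JI_Xf=F-\mathcal Ag,\qquad\text{where } g\in\mathcal G\text{ solves }\ Q\mathcal Ag=QF. \tag{9}$$
*In particular, $\Lambda_2(X)\lesssim1$.*

*Proof.* Symmetry, nonnegativity and boundedness of $\mathcal A$ follow from (8). For $g\in\mathcal G$, let $z=J^{-1}g-E((J^{-1}g)|_X)\in V$. By (5) and (6), $\|z\|_J\lesssim\|g\|_2$. The range of $JE$ is orthogonal to $\mathcal G$, so
$$\|g\|_2^2=\langle Jg,z\rangle=\langle LGJg,z\rangle\le\langle\mathcal Ag,g\rangle^{1/2}\langle Lz,z\rangle^{1/2}.$$
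This proves coercivity.

For quasi-locality it suffices to treat $0<h|\eta|\le1$. The mean value theorem, (4) and $|\eta|\ge2\pi$ give
$$\|(J_\eta-J)J^{-1}\|+\|J^{-1}(L_\eta-L)J^{-1}\|\lesssim h|\eta|,\qquad\|JJ_\eta^{-1}\|\lesssim1.$$
This settles $M$. Multiplication by $e^{i\eta\cdot x}$ preserves $V$, so $GLG_\eta=G_\eta$ and $GL_\eta G_\eta=G$. Hence
$$\mathcal A_\eta-\mathcal A=(J_\eta-J)G_\eta J_\eta+JG(L-L_\eta)G_\eta J_\eta+JG(J_\eta-J).$$
Since $\|JG_\eta J_\eta\|\lesssim\|\mathcal A_\eta\|=\|\mathcal A\|$, each term has norm $O(h|\eta|)$.

By coercivity, $g$ in (9) exists, is unique, and satisfies $\|g\|_2\lesssim\|F\|_2$. The field
$$u=J^{-1}(F-\mathcal Ag)=f-GLf-GJg$$
equals $f$ on $X$ and satisfies $Qu=0$. For $z\in V\cap\mathcal H$ we have $\langle Lu,z\rangle=-\langle g,Jz\rangle=0$. Thus $u=I_Xf$. Taking $f=Ey$ bounds $\Lambda_2$. ∎

We record two consequences of quasi-locality. Let $\zeta\in C_c^\infty(\mathbb R^d)$, and suppose that the support of $\zeta_r=\zeta((\cdot-x)/r)$ fits in the torus. Expanding $\zeta_r$ in a Fourier series gives
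$$\|[T,\zeta_r]\|\lesssim h\sum_\eta|\eta||\hat\zeta_r(\eta)|\le C_\zeta\,h/r. \tag{10}$$
Next, let $h\le r\le1/4$. For $j\ge1$, the cutoff $\chi$ at scale $\min(2^jr,1/2)$ separates $B(x,r)$ from $B(x,2^{j+1}r)\setminus B(x,2^jr)$. Summing (10) over the nonempty annuli and using $\gamma<1$, we obtain
$$\|T(g1_{B(x,2r)^c})\|_{L^2(B(x,r))}\lesssim\frac hr\,r^\gamma\|g\|_{\gamma,r}. \tag{11}$$
In particular, quasi-local operators are bounded for $\|\cdot\|_{\gamma,h}$.

### 2.5 Flow through a lattice

For $\ell\ge1$, let $\Gamma=(2\pi/\ell)\mathbb Z^d\setminus\{0\}$. By cubic symmetry,
$$\sum_{n\in\Gamma}|n|^{-2m}P(n)=\kappa_\ell I,\qquad\kappa_\ell=\Bigl(1-\frac1d\Bigr)\sum_{n\in\Gamma}|n|^{-2m}=\ell^{2m}\kappa_1.$$
For a smooth field $Z$, put $[Z]=\sum_{j=1}^{\lceil3m\rceil+d+1}h^j\|\nabla^jZ\|_2$.

**Lemma 2 (Lattice corrector).** *Let $Z$ be smooth and compactly supported in the open cube. Suppose that $X$ coincides with $\ell h\mathbb Z^d$ on its support. Define*
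$$Z_n=e^{in\cdot x/h}Z,\qquad w=\sum_{n\in\Gamma}|n|^{-2m}P(n)(Z-Z_n),\qquad e=J^{-1}Q\sum_{n\in\Gamma}Z_n.$$
*Then $w\in V$, $e\in\mathcal G$, and*
$$\|\mathcal A(Z+e)-Jw\|_2+\|Q(Jw-\kappa_\ell Z)\|_2\lesssim[Z]. \tag{12}$$
*The fields $e$ and $Jw-\kappa_\ell Z$ have $L^2$ norms $\lesssim\|Z\|_2+[Z]$. Their parts with frequencies $|h\xi|\le\pi/\ell$ have norms $\lesssim[Z]$.*

*Proof.* Write $\theta=h\xi$. For matrix symbols $b_n$ indexed by $\Gamma\cup\{0\}$, we claim that
$$|b_n(\theta)|\lesssim\langle n\rangle^{-m}|\theta-n|\langle\theta-n\rangle^{3m}\quad\Longrightarrow\quad\Bigl\|\sum_nb_n(hD)Z_n\Bigr\|_2\lesssim[Z]. \tag{13}$$
Since $\sum_n\langle\theta-n\rangle^{-2d}\lesssim1$, Cauchy–Schwarz bounds the squared norm by a multiple of
$$\sum_n\langle n\rangle^{-2m}\sum_\xi|\theta-n|^2\langle\theta-n\rangle^{6m+2d}|\hat Z_n(\xi)|^2.$$
Multiplying $\hat Z_n$ by $\theta-n$ amounts to applying $hD$ to $Z$. Each inner sum is thus $O([Z]^2)$, and (13) follows from $2m>d$. Without the factor $|\theta-n|$, the same argument gives the bound $\|Z\|_2+[Z]$.

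We use $\langle\theta\rangle^{\pm m}\lesssim\langle n\rangle^{\pm m}\langle\theta-n\rangle^m$, and $|Q(\theta)-Q(n)|\lesssim|\theta-n|$ for $n\in\Gamma$. We have
$$Jw-\kappa_\ell Z=\kappa_\ell(J-I)Z-\sum_{n\in\Gamma}|n|^{-2m}P(n)JZ_n.$$
The stated norm bounds for this field and for $e$ follow. So do the low-frequency bounds, because $|\theta-n|\ge\pi/\ell$ there for $n\in\Gamma$. The identity $Q(\theta)P(n)=(Q(\theta)-Q(n))P(n)$ and (13) bound the second term in (12). Also, $Z_n=Z$ on $X$, so $w\in V$.

By Poisson summation,
$$\mu:=Z+\sum_{n\in\Gamma}Z_n=(\ell h)^d\sum_{x\in\ell h\mathbb Z^d}Z(x)\delta_x.$$
This measure is supported on $X$, so $G\mu=0$. Now $J^{-1}(L_0w+\mu)-Z-e=\sum_nb_n(hD)Z_n$, where
$$b_0=\langle\theta\rangle^{-m}(1+\kappa_\ell|\theta|^{2m})-1,\qquad b_n=\langle\theta\rangle^{-m}\Bigl(P(\theta)-\frac{|\theta|^{2m}}{|n|^{2m}}P(n)\Bigr).$$
These symbols satisfy the hypothesis of (13). By (4) and the Poincaré inequality for $Z$, replacing $L_0$ by $L$ costs $O(h\|w\|_J)=O([Z])$. Finally, apply $\mathcal A$ and use $\mathcal AJ^{-1}(Lw+\mu)=Jw$. ∎

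### 2.6 Local limits and regularity of the pressure

We use the div–curl lemma (Murat and Tartar, 1997). It says that if $g_k\rightharpoonup g$ and $\sigma_k\rightharpoonup\sigma$ in $L^2$, the $g_k$ are curl-free, and $\nabla\cdot\sigma_k$ is precompact in $H^{-1}_{\rm loc}$, then $g_k\cdot\sigma_k\to g\cdot\sigma$ in distributions. Below, $U$ is a ball or the torus. On the torus, $H_0^1$ means $H^1$ modulo constants.

**Lemma 3 (Local limits).** *Let $\mathcal A_k$ be symmetric operators on $L^2(U;\mathbb R^d)$ with $\|\mathcal A_k\|\le K$. Suppose that $\langle\mathcal A_k\nabla z,\nabla z\rangle\ge K^{-1}\|\nabla z\|_2^2$ on $H^1_0(U)$, and that $\|[\mathcal A_k,\zeta]\|\to0$ for each $\zeta\in C_c^\infty(U)$.*

*Then there are a subsequence and a measurable symmetric matrix field $A$, with $K^{-1}\le A\le K$, that have the following property. If $O\subset U$ is open, $g_k\rightharpoonup g$ in $L^2(U)$, the $g_k$ are curl-free, and $\nabla\cdot\mathcal A_kg_k$ is precompact in $H^{-1}_{\rm loc}(O)$, then $\mathcal A_kg_k\rightharpoonup Ag$ in $L^2(O)$.*

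*Proof.* As forms on $H_0^1$, the operators $\mathcal L_k=-\nabla\cdot\mathcal A_k\nabla$ lie between $-K^{-1}\Delta$ and $-K\Delta$. Along a subsequence, $\mathcal L_k^{-1}$ converges in the weak operator topology to the inverse of an operator $\mathcal L$ with the same bounds. For $z\in H_0^1$, let $z_k=\mathcal L_k^{-1}\mathcal Lz$, so that $z_k\rightharpoonup z$. Along a further subsequence, $\mathcal A_k\nabla z_k\rightharpoonup\Pi z$ for all $z$, where $\Pi:H^1_0\to L^2$ is bounded.

Let $\sigma$ be any weak limit point of $\mathcal A_kg_k$. For $\zeta\in C_c^\infty(O)$, the commutator hypothesis gives
$$\langle\zeta\mathcal A_kg_k,\nabla z_k\rangle=\langle\zeta g_k,\mathcal A_k\nabla z_k\rangle+o(1).$$
The div–curl lemma applies to both sides, so $\sigma\cdot\nabla z=g\cdot\Pi z$ a.e. in $O$.

On a small ball compactly contained in $U$, choose $z^i\in H^1_0(U)$ whose gradient there is the $i$-th unit vector. Let $A$ have rows $\Pi z^i$ on this ball. Then $\sigma=Ag$ on its intersection with $O$. The choice $g_k=\nabla z_k$ shows that $\Pi z=A\nabla z$ on the ball for every $z$. Hence the local definitions agree on overlaps, $A$ is symmetric, and $\langle\mathcal Lz,z\rangle=\int A\nabla z\cdot\nabla z$. Testing with $z=t^{-1}\zeta\cos(t\eta\cdot x)$ and letting $t\to\infty$ gives $K^{-1}\le A\le K$. ∎

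Take $(h_k,\rho)$-sets $X_k$, points $x_k$, and radii $r_k\to0$ with $h_k/r_k\to0$. On a fixed ball $U$, write $\tilde g(y)=r_k^{d/2}g(x_k+r_ky)$. Let $\tilde{\mathcal A}_k$ be the operator $\mathcal A_k$ of $X_k$, compressed to $x_k+r_kU$ and written in these coordinates. By Lemma 1 and (10), Lemma 3 applies to $\tilde{\mathcal A}_k$ with $K=K(\phi,\rho)$. We call the resulting $A$ a **blow-up limit**. Lemma 3 also applies without rescaling, with $U=\mathbb T^d$, $x_k=0$, $r_k=1$ and $h_k\to0$.

**Lemma 4 (Permeability of a lattice).** *In either situation, let $O\subset U$ be open. Suppose that, for large $k$, the set $x_k+r_kO$ avoids the faces of the cube and $X_k$ coincides there with $\ell h_k\mathbb Z^d$. Then $A=\kappa_\ell I$ on $O$.*

*Proof.* For $q\in C_c^\infty(O)$, apply Lemma 2 to the field $Z^k$ with $\tilde Z^k=\nabla q$, extended by zero. Then $[Z^k]=O(h_k/r_k)$. Put $g_k=Z^k+e^k\in\mathcal G$.

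A test function at scale $r_k$ has asymptotically all of its $L^2$ mass at frequencies $|h_k\xi|\le\pi/\ell$. Lemma 2 therefore gives
$$\tilde g_k\rightharpoonup\nabla q,\qquad\widetilde{\mathcal A_kg_k}\rightharpoonup\kappa_\ell\nabla q,\qquad\|Q(\mathcal A_kg_k-\kappa_\ell Z^k)\|_2\to0.$$
By (10), $\tilde{\mathcal A}_k\tilde g_k-\widetilde{\mathcal A_kg_k}\to0$ in $L^2_{\rm loc}(U)$. So $\nabla\cdot\tilde{\mathcal A}_k\tilde g_k$ converges in $H^{-1}_{\rm loc}$, and Lemma 3 gives $A\nabla q=\kappa_\ell\nabla q$. ∎

The next lemma transfers regularity from the limits back to the pressure equation.

**Lemma 5 (Morrey estimate).** *Let $\mathcal X$ be a family of $(h,\rho)$-sets, and let $C_0,\beta_0>0$. Suppose that for every $R\ge4$ and every blow-up limit $A$ of $\mathcal X$ on $B_{2R}$, all solutions of $\nabla\cdot A\nabla q=0$ in $B_R$ satisfy*
$$\|\nabla q\|_{L^2(B_2)}\le C_0R^{1-d/2-\beta_0}\|\nabla q\|_{L^2(B_R)}. \tag{14}$$
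*Let $0<\beta<\min(\beta_0,1/2)$ and $\gamma=d/2-1+\beta$. Then, uniformly over $\mathcal X$, the solution $g\in\mathcal G$ of $Q\mathcal Ag=QF$ satisfies $\|g\|_{\gamma,h}\lesssim\|F\|_{\gamma,h}$ for every $F\in L^2$.*

*Proof.* Since $\|g\|_{\gamma,h}\le k^\gamma\|g\|_{\gamma,kh}$, it suffices to find one integer $k$ for which $\|g\|_{\gamma,kh}\le k\|F\|_{\gamma,h}$ always holds. If there is none, there are solutions with $\|g_k\|_{\gamma,kh_k}=1$ and $\|F_k\|_{\gamma,h_k}<1/k$. Choose $x_k$ and $r_k\ge kh_k$ with $\|g_k\|_{L^2(B(x_k,r_k))}\ge r_k^\gamma/2$. Because $\|g_k\|_2\lesssim\|F_k\|_2\to0$, we have $r_k\to0$.

Fix $R\ge4$ and blow up on $U=B_{2R}$. Write $r_k^{-\gamma}\tilde g_k=\nabla q_k$, where $q_k$ has mean zero on $B_2$. Then
$$\|\nabla q_k\|_{L^2(B_1)}\ge\tfrac12,\qquad\|\nabla q_k\|_{L^2(B_t)}\le t^\gamma\quad(1\le t\le2R).$$
The rescaled forcing $r_k^{-\gamma}\tilde F_k$ tends to zero in $L^2(B_R)$. By (11), so does the contribution of $g_k$ from outside $x_k+r_kU$. Hence $\nabla\cdot\tilde{\mathcal A}_k\nabla q_k\to0$ in $H^{-1}(B_R)$.

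Along a subsequence, $q_k\to q$ weakly in $H^1(U)$ and strongly in $L^2(U)$. Lemma 3 gives $\nabla\cdot A\nabla q=0$ in $B_R$. By (14), $\|\nabla q\|_{L^2(B_2)}\le C_0R^{\beta-\beta_0}$.

Let $\zeta=\chi(\cdot/2)$. Since $\tilde{\mathcal A}_k$ is nonnegative and coercive on gradients,
$$\|\nabla(\zeta q_k)\|_2\lesssim\langle\tilde{\mathcal A}_k\zeta\nabla q_k,\zeta\nabla q_k\rangle^{1/2}+\|q_k\nabla\zeta\|_2.$$
By (10) and the div–curl lemma, the inner product tends to $\int\zeta^2A\nabla q\cdot\nabla q$. The Poincaré inequality then gives
$$\tfrac12\le C\|\nabla q\|_{L^2(B_2)}\le CC_0R^{\beta-\beta_0},$$
with $C$ independent of $R$. This is false for large $R$. ∎

## 3. Stability theorems and convergence rates

We first identify the limit of the interpolant, then prove upper and lower bounds for its norm, and finally consider arbitrary linear methods.

**Theorem 1 (Darcy's law).** *Let $X_k$ be $(h_k,\rho)$-sets with $h_k\to0$. There are a subsequence and a bounded, symmetric, uniformly positive definite matrix field $A$ with the following property. For every continuous field $f$, the interpolants $I_{X_k}f$ converge weakly in $L^2$ to the unique solution $u$ of*
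$$u=f-A(\nabla q+b),\qquad\nabla\cdot u=0,\qquad\textstyle\int u=0, \tag{15}$$
*with $q\in H^1(\mathbb T^d)$ and $b\in\mathbb R^d$. On any open subset of the open cube where $X_k$ coincides with $\ell h_k\mathbb Z^d$, one has $A=\ell^{2m}\kappa_1I$.*

*Proof.* Take $A$ from Lemma 3. Since $\Lambda_2\lesssim1$, it suffices to treat smooth $f$. Then $F_k\to f$ in $L^2$ in (9), the $g_k$ are bounded, and $\nabla\cdot\mathcal A_kg_k=\nabla\cdot F_k$ converges in $H^{-1}$. By Lemma 3, any weak limit point $g\in\mathcal G$ satisfies $QAg=Qf$, which determines $g$. Thus $JI_{X_k}f\rightharpoonup f-Ag$. The operator $J^{-1}$ is symmetric and tends strongly to the identity, so $I_{X_k}f$ has the same limit. Lemma 4 gives the last assertion. ∎

**Theorem 2 (Upper bounds on all quasi-uniform nodes).** *There is $\beta=\beta(\phi,\rho)>0$ such that every $(h,\rho)$-set satisfies*
$$\Lambda_p(X)\lesssim h^{-(1-\beta)(1-2/p)}\quad(2\le p\le\infty),\qquad\mathcal E_s(I_X)\lesssim h^{s-1+\beta}\quad(1\le s\le2m-1).$$
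*For a family satisfying (14), any $\beta\in(0,\min(\beta_0,1/2))$ is admissible.*

*Proof.* By the De Giorgi–Nash theorem, solutions of $\nabla\cdot A\nabla q=0$ obey an interior Hölder estimate whose exponent $\beta_0$ and constant depend only on $K$ and $d$ (Gilbarg and Trudinger, 2001, Theorem 8.24). With the Caccioppoli and Poincaré inequalities, this gives (14) for the family of all $(h,\rho)$-sets.

Take $f=Ey$ in (9). By (6) and quasi-locality, $\|F\|_{\gamma,h}\lesssim\|y\|_\infty$. Lemma 5 gives the same bound for $g$, and hence for $JI_Xy$. Now (5) yields $\Lambda_\infty\lesssim h^{\gamma-d/2}=h^{\beta-1}$. The Riesz–Thorin theorem and $\Lambda_2\lesssim1$ give the other values of $p$.

Let $f$ be as in the definition of $\mathcal E_s$. Since $\|f-f_h\|_\infty\lesssim h^s$, the interpolation error of $f-f_h$ is $O(h^{s-1+\beta})$. For $f_h$, put $b=J^{-1}Lf_h$. Since $Qf_h=0$, (9) becomes
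$$J(f_h-I_Xf_h)=\mathcal A(b+g),\qquad Q\mathcal Ag=-Q\mathcal Ab.$$
A dyadic frequency decomposition gives $\|L_0f_h\|_\infty\lesssim\sum_{2^j\lesssim1/h}(2^jh)^{2m}2^{-js}\lesssim h^s$. By (4) and $s\le2m-1$, we also have $\|(L-L_0)f_h\|_2\lesssim h^{s+1}$. Hence $\|b\|_{\gamma,h}\lesssim h^s$. Lemma 5 and (5) finish the proof. ∎

We now show that a polynomial loss does occur, and we compute it.

**Theorem 3 (Growth on refined grids).** *Let $\ell>1$, and let $\alpha$ be given by (3). Every $\ell$-checkerboard satisfies $\Lambda_\infty(X)\gtrsim h^{-(1-\alpha)/2}$. If $\alpha<1/2$, then*
$$\Lambda_p(X)\gtrsim h^{\alpha-1+2/p}\qquad(2\le p\le\infty),$$
*and, for every $\beta<\alpha$ and every integer $1\le s\le2m-1$,*
$$h^{\alpha-1}\lesssim\Lambda_\infty(X)\lesssim h^{\beta-1},\qquad h^{s-1+\alpha}\lesssim\mathcal E_s(I_X)\lesssim h^{s-1+\beta}.$$

*Proof.* **Step 1: bounded data with a singular pressure.** Let $a=\kappa_\ell$ where $x_1x_2>0$ and $a=\kappa_1$ where $x_1x_2<0$. In polar coordinates $(r,\vartheta)$ for $(x_1,x_2)$, put $q_0=r^\alpha\Theta(\vartheta)$, where $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$ and
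$$\Theta(\vartheta)=\begin{cases}\cos\bigl(\alpha(\vartheta-\frac\pi4)\bigr),&0\le\vartheta\le\frac\pi2,\\[2pt]-\cot(\frac{\alpha\pi}4)\sin\bigl(\alpha(\vartheta-\frac{3\pi}4)\bigr),&\frac\pi2\le\vartheta\le\pi.\end{cases}$$
The function $q_0$ is continuous and is harmonic in each quadrant. The flux $a\Theta'$ is continuous because $\cot^2(\alpha\pi/4)=\ell^{2m}=\kappa_\ell/\kappa_1$. The flux through a circle of radius $r$ is $O(r^\alpha)$, so $\nabla\cdot a\nabla q_0=0$ also holds across $r=0$.

Let $q=\zeta q_0$, where $\zeta$ is a smooth cutoff in $r$, times a cutoff in $x_3$ when $d=3$. We take $\zeta$ supported in $B_{1/10}$ and equal to $1$ for $r,|x_3|\le1/40$. Since $\nabla\zeta$ is tangent to the interfaces,
$$\nabla\cdot a\nabla q=a(2\,\partial_r\zeta\,\partial_rq_0+q_0\Delta\zeta)\in L^\infty.$$
Therefore $f:=Q(a\nabla q)$ lies in $W^{1,p}$ for all finite $p$. In particular, $\|f_h\|_\infty\lesssim1$ and
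$$\|Jf_h-f\|_2+\|MJf_h\|_2+h^m\|f_h\|_{H^m}\lesssim h. \tag{16}$$

**Step 2: the interpolant of $f_h$.** For $i=1,\dots,4$, let $Z^i$ be $\nabla q$ times a smooth cutoff of the $i$-th quadrant at scale $h$. The cutoff vanishes within $2\rho h$ of $\{x_1x_2=0\}$ and equals $1$ in that quadrant beyond $3\rho h$. Set
$$\delta=h+\Bigl\|\nabla q-\sum_iZ^i\Bigr\|_2+\sum_i[Z^i].$$
Inside each quadrant, $|\nabla^{j+1}q|\lesssim r^{\alpha-1-j}$. For $j\ge1$, the quantity $h^j|\nabla^jZ^i|$ is therefore $O(r^{\alpha-1})$ in the cutoff layer and $O(hr^{\alpha-2})$ outside it. Integration gives
$$\delta^2\lesssim h^{2\alpha}+h\int_h^1r^{2\alpha-2}\,dr.$$
Thus $\delta\lesssim t_0^\alpha$, where $t_0=h$ if $\alpha<1/2$ and $t_0=h^{1/2}$ otherwise.

Apply Lemma 2 to each $Z^i$ with its own lattice. Put $w=\sum_iw^i$ and $g_0=\nabla q+\sum_ie^i\in\mathcal G$. By (12), with errors measured in $L^2$,
$$\mathcal Ag_0=Jw+O(\delta),\qquad QJw=Q(a\nabla q)+O(\delta)=f+O(\delta).$$
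Now apply (9) to $f_h$. By (16), $F=f+O(h)$, so $Q\mathcal A(g-g_0)=O(\delta)$. Coercivity gives $g-g_0=O(\delta)$, and hence
$$\|I_Xf_h-(f_h-w)\|_J\lesssim\delta. \tag{17}$$

**Step 3: concentration.** Let $D_t=\{t<x_1,x_2<2t\}$, with the further condition $|x_3|<1/40$ if $d=3$. Its volume is comparable to $t^2$. Suppose that $t$ is small and $t/h$ is large. On $D_t$ we then have $w=W(x/h)\nabla q_0$, where $W$ is bounded and $\ell\mathbb Z^d$-periodic with mean $\kappa_\ell I$.

In this region, $|\nabla q_0|=\alpha r^{\alpha-1}$ and $|\nabla^2q_0|\lesssim r^{\alpha-2}$. So the mean of $w$ over each lattice cell in $D_t$ has length $\gtrsim t^{\alpha-1}$. By (17),
$$\|I_Xf_h\|_{L^2(D_t)}\ge ct^\alpha-Ct-Ct_0^\alpha.$$
Choose $t=C_1t_0$ with $C_1$ large. For small $h$, the right side is at least $ct^\alpha/2$. Hölder's inequality gives $\|I_Xf_h\|_p\gtrsim t_0^{\alpha-1+2/p}$, while $\|f_h|_X\|_p\lesssim1$. This proves the lower bounds for $\Lambda_p$, and (7) gives the one for $\mathcal E_s$.

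**Step 4: the upper bounds.** In any blow-up of checkerboards, each rescaled interface converges or escapes to infinity along a subsequence. By Lemma 4, the limit is $A=a(y_1,y_2)I$ for some $a$ with values in $\{\kappa_1,\kappa_\ell\}$. Piccinini and Spagnolo (1972) proved that planar solutions with a measurable scalar coefficient in $[\kappa_1,\kappa_\ell]$ obey an interior Hölder estimate with exponent $\frac4\pi\arctan\sqrt{\kappa_1/\kappa_\ell}=\alpha$. For $d=2$, this gives (14) with any $\beta_0<\alpha$.

For $d=3$, consider a solution $q$ with $\|\nabla q\|_{L^2(B_1)}=1$. The derivatives $\partial_3q$ and $\partial_3^2q$ solve the same equation, so they are locally bounded in $H^1\cap L^\infty$. Each slice with $|y_3|<1/2$ thus has bounded energy on the disc of radius $1/2$. It solves the planar equation with the bounded right side $-a\partial_3^2q$.

Let $N(t)$ be the $L^2$ norm of the gradient of the slice on the disc of radius $t$. Fix $\beta_0<\alpha'<\alpha$. Comparison with the homogeneous solution on the disc of radius $t'>t$ gives $N(t)\lesssim(t/t')^{\alpha'}N(t')+t'^2$. Iterating with a small fixed ratio $t/t'$ gives $N(t)\lesssim t^{\beta_0}$. Integrating over $|y_3|<t$, we obtain $\|\nabla q\|_{L^2(B_t)}\lesssim t^{1/2+\beta_0}$, which is (14) after scaling. In both dimensions, Theorem 2 now gives the upper bounds. ∎

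**Corollary 1 (Sharp worst-case exponents).** *For $2\le p\le\infty$, the bound $\Lambda_p=O(h^{-\sigma})$ holds for all quasi-uniform families if and only if $\sigma\ge1-2/p$. For $1\le s\le2m-1$, the bound $\mathcal E_s(I_X)=O(h^\tau)$ holds for all such families if and only if $\tau\le s-1$.*

*Proof.* Combine Theorems 2 and 3, noting that $\alpha\to0$ as $\ell\to\infty$. ∎

The instability is an interior phenomenon, so it also affects nodes in a bounded domain.

**Corollary 2 (The nonperiodic Matérn kernel).** *Let $\hat\phi=(\epsilon^2+|\xi|^2)^{-m-1}$ on $\mathbb R^d$, with $\epsilon>0$ fixed. Let $Y\subset\mathbb R^d$ be any finite set that coincides in $B_{1/2}$ with an $\ell$-checkerboard $X$. Then the lower bounds for $\Lambda_p$ in Theorem 3 hold for $I_Y:\ell^p\to L^p(B_{1/2})$.*

*Proof.* The native space $\mathcal N$ consists of the divergence-free fields with $\int\omega|\hat u|^2<\infty$, where $\omega=(\epsilon^2+|\xi|^2)^{m+1}/|\xi|^2$ (Fuselier, 2008a). We transplant (17) from the periodized kernel.

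Take $\zeta\in C_c^\infty(B_{2/5})$ equal to $1$ near $\overline{B}_{3/10}$. Let $\mathcal B$ be the Bogovskiĭ operator of the shell between these balls. It inverts the divergence on mean-zero functions and maps $W_0^{k,p}$ to $W_0^{k+1,p}$ for integers $k\ge0$ and $1<p<\infty$ (Geißert et al., 2006). Define
$$\mathcal Cv=\zeta v-\mathcal B(\nabla\zeta\cdot v),\qquad\mathcal C'v=\mathcal Cv-E((\mathcal Cv)|_X).$$
Both operators preserve zero divergence and produce fields supported in $B_{1/2}$, which we may regard on either $\mathbb T^d$ or $\mathbb R^d$. The operator $\mathcal C$ is bounded on $L^\infty$ and, by interpolation, on $H^m$ and for $\|\cdot\|_J$. If $v$ vanishes on $X\cap B_{1/2}$, then $\mathcal C'v\in V$ equals $v$ on $B_{1/5}$.

By (17), $I_Xf_h=f_h-w+v$ with $v\in V$ and $\|v\|_J\lesssim\delta$. Since $\mathcal Cw=w$, the field $u=\mathcal Cf_h-w+\mathcal C'v$ is divergence-free. It is compactly supported and so has mean zero and lies in $\mathcal N$. Its values on $Y$ are bounded, and $\|u\|_J\lesssim1$.

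Let $z=u-I_Yu$ and $\nu=h^m\|z\|_{\mathcal N}$, so that $h^m\|z\|_{H^m}\lesssim\nu$. Applying (8) to a cutoff of $z$ shows that $z'=\mathcal C'z\in V\cap\mathcal H$ satisfies $\|z'\|_J\lesssim\nu$. We claim that
$$\nu^2=h^{2m}\langle u,z\rangle_{\mathcal N}=-\langle L_0w,z\rangle_{\mathbb R^d}+O(\delta\nu)=-\langle Lw,z'\rangle_{\mathbb T^d}+O(\delta\nu)=O(\delta\nu).$$

The first equality is orthogonality. For the second, note that $(\omega-|\xi|^{2m})^2/\omega\lesssim|\xi|^{-2}\langle\xi\rangle^{2m}$ and $|\hat u(\xi)|\lesssim|\xi|\|u\|_2$. Replacing $\omega$ by $|\xi|^{2m}$ therefore costs $O(h^m\|u\|_{H^{m-1}}\nu)=O(h\nu)$. The terms $\mathcal Cf_h$ and $\mathcal C'v$ contribute $O(\delta\nu)$ by (16) and (17).

For the third, the kernel of $L_0$ is $O(h^{2m}|x|^{-d-2m})$ away from the origin. Both $z-z'$ and the nontrivial periodic translates of $z'$ are supported at a fixed distance from $\operatorname{supp}w$. They contribute $O(h^m\nu)$, and (4) handles $L-L_0$. The last equality follows from $\langle LI_Xf_h,z'\rangle=0$, (16) and (17).

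Hence $\nu\lesssim\delta$, and $I_Yu=f_h-w+O(\delta)$ in $L^2(B_{1/5})$. Step 3 of Theorem 3 now applies unchanged. ∎

Finally, we determine how much of the loss is forced by incompressibility itself.

**Theorem 4 (Optimal linear reconstruction).** *Let $X$ be an $(h,\rho)$-set and $s\ge1$ an integer.*

*(a) Every linear method $T$ with divergence-free output satisfies*
$$\Lambda(T)\ge c\log\frac1{\mathcal E_s(T)}-C,\qquad\mathcal E_s(T)\gtrsim h^s\log(1/h).$$

*(b) Choose $S$ with $k\ge s$, and put $T_0=P\chi(hD)S$. Then*
$$Ty=T_0y+E\bigl(y-(T_0y)|_X\bigr) \tag{18}$$
*is a divergence-free interpolant with $\Lambda(T)\lesssim\log(1/h)$ and $\mathcal E_s(T)\lesssim h^s\log(1/h)$. It is uniformly bounded from $\ell^p$ to $L^p$ for each $1<p<\infty$.*

*Proof.* (a) Write $Ty=\sum_xU_xy_x$, where the matrix fields $U_x$ have divergence-free columns. Put $\mathcal K(z)=\sum_xU_x(x+z)$ and $\varepsilon=\mathcal E_s(T)$. The columns of $\mathcal K$ are divergence-free, and $\|\mathcal K\|_1\le\int\sum_x|U_x|\lesssim\Lambda(T)$.

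For a vector $b$, the product $\hat{\mathcal K}(\xi)b$ is the $\xi$-th Fourier coefficient of $T(be^{i\xi\cdot x})$. If $\xi\ne0$ and $b\perp\xi$ is a unit vector, it equals $b+O(\varepsilon|\xi|^s)$. Also $\xi^T\hat{\mathcal K}(\xi)=0$. Hence
$$\operatorname{tr}\hat{\mathcal K}(\xi)=d-1+O(\varepsilon|\xi|^s)\qquad(\xi\ne0).$$

Let $\psi(z)=\sum_{j=1}^N\chi(2^jz)$. Then $\psi(0)=N$, $\|\psi\|_1\lesssim1$, $|z||\nabla\psi|\lesssim1$, and $\sum_\xi|\xi|^s|\hat\psi(\xi)|\lesssim2^{Ns}$. Parseval's identity gives
$$\int\psi\operatorname{tr}\mathcal K=(d-1)N+O\bigl(1+\Lambda(T)+\varepsilon2^{Ns}\bigr).$$
On the other hand, testing the $j$-th column of $\mathcal K$ against $\nabla(z_j\psi)$ and summing over $j$ gives
$$\int\psi\operatorname{tr}\mathcal K=-\int\nabla\psi^T\mathcal Kz=O(\Lambda(T)).$$
The first inequality is trivial for $\varepsilon\ge1$. Otherwise it follows by taking $N=\lfloor s^{-1}\log_2(1/\varepsilon)\rfloor$. The second is immediate if $\varepsilon\ge h^{1/2}$. If not, then $\Lambda(T)\gtrsim\log(1/h)$, and (7) applies.

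(b) The convolution kernel of $P\chi(hD)$ is a sum of $O(\log(1/h))$ dyadic pieces, each bounded in $L^1$. This bounds $\Lambda(T_0)$, and (6) then bounds $\Lambda(T)$. If $Pf=f$ and $\|f\|_{C^s}\le1$, then
$$f-T_0f=(f-f_h)+P\chi(hD)(f-Sf)=O(h^s\log(1/h))$$
uniformly. By (6), the correction in (18) has the same size. For $1<p<\infty$, the operators $S$, $P$ and $\chi(hD)$ are uniformly bounded. So is the sampling on $X$ of trigonometric polynomials with frequencies $|\xi|\le1/h$, by the Plancherel–Pólya inequality. ∎

**Corollary 3 (Failure of screening).** *Every $(h,\rho)$-set satisfies $\Lambda_\infty(X)\gtrsim\log(1/h)$. Along no such family with $h\to0$ do the Lagrange functions obey $|U_x(z)|\le\varphi(|z-x|/h)$ with a fixed decreasing $\varphi$ satisfying $\int_0^\infty\varphi(t)t^{d-1}dt<\infty$.*

*Proof.* Theorem 2 gives $\mathcal E_1(I_X)\lesssim h^\beta$, so Theorem 4(a) gives the lower bound. The stated decay would make $\sum_x|U_x|$ uniformly bounded. ∎

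## 4. Results for the property-preserving kernel method

**The kernels.** Sharma et al. (2026) use the profile $e^{-t}(3+3t+t^2)$. In the periodic case, rescaled to period one, $t^2=4\epsilon^2\sum_i\sin^2(\pi x_i)$. We check (2) for this kernel.

The profile is a positive mixture of Gaussians in $t$, and $e^{\lambda\cos2\pi x_i}$ has positive Fourier coefficients for $\lambda>0$. Hence $\hat\phi>0$. The odd part of the profile is $-t^5/15+O(t^7)$. So $\phi$ is the sum of a smooth function, a nonzero multiple of $\chi(2x)|x|^5$, and a remainder whose derivatives of order $j$ are $O(|x|^{7-j})$. By a dyadic decomposition, the remainder has Fourier coefficients $O(|\xi|^{-7-d})$.

Thus (2) holds with $m=(d+3)/2$. It is preserved by finite positive sums, which covers the periodic multiscale kernel used for turbulence. The single-scale nonperiodic kernel is covered by Corollary 2 with the same $m$. For a 2:1 checkerboard, Theorem 3 gives the following rounded values.

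| $d$ | $m$ | $\alpha$ | Growth of $\Lambda_\infty$ | Decay of $\mathcal E_2$ | $\Lambda_p$ unbounded for |
|---|---|---|---|---|---|
| 2 | 5/2 | 0.223 | $h^{-0.777}$ | $h^{1.223}$ | $p\ge2.58$ |
| 3 | 3 | 0.158 | $h^{-0.842}$ | $h^{1.158}$ | $p\ge2.38$ |

**The predictions.** The PPKM uses a scalar multiple of the identity as its operator kernel. Regression over the inputs therefore commutes with the spatial solve. The prediction is exactly $I_X\hat y$, where $\hat y$ is the nodal prediction obtained by applying the same regression to the nodal values. For a mean-zero divergence-free true output $v$,
$$\|v-I_X\hat y\|_\infty\le\mathcal E_s(I_X)\|v\|_{C^s}+\Lambda_\infty(X)\,\|\hat y-v|_X\|_\infty.$$
Theorem 2 makes this a pointwise error bound for the surrogate. Neither coefficient can be improved in general: without ridge regularization, the prediction at a training input is the interpolant of the corresponding training output, including any error in that output.

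## 5. Discussion

Exact incompressibility changes the stability of kernel interpolation. The interpolant remains uniformly stable in $L^2$, so neither $L^2$ estimates nor errors measured at the nodes reveal the change. In the maximum norm, 2:1 block refinement costs most of an order of convergence.

The loss has two parts. A logarithm is unavoidable for every linear method that uses point values and returns divergence-free fields. This includes any linear version of the local methods that Sharma et al. (2026) propose as future work. The polynomial loss comes from the variable permeability in (15). The interpolant (18) avoids it by using a projection that does not depend on the node density.

Our results have three limitations. First, the upper bounds are proved on the torus, and the exact checkerboard exponent is proved only for $\alpha<1/2$. Second, the shape parameter is fixed as $h\to0$, whereas the PPKM tunes it to each node set. Third, the lower bounds are worst-case statements, and we do not claim that the extremal data arise from a particular Navier–Stokes simulation.
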